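# Convex Sensor Scheduling for Continuous-Discrete Kalman Filtering via Information-Form Outage Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the offline design of Poisson sensing rates for a continuous-discrete Kalman filter, with the expected weighted error covariance as the cost. We introduce a deterministic surrogate that evaluates the information-form Riccati equation under sensor outages and discounts each outage by its probability. The surrogate is log-convex in the schedule and never exceeds the true cost. Our main result is a converse. For $0<\varepsilon\le1$, a minimizer of the surrogate, run at $1+\varepsilon$ times its rates, has true cost at most $(20/\varepsilon)^{2n+3}(1+\kappa)$ times the global optimum over admissible open-loop schedules. Here $n$ is the state dimension and $\kappa$ is a ratio of process noise to measurement noise. The factor does not depend on the number of sensors, the budget, the cost weights, or the initial covariance. It is also bounded uniformly in the horizon, even for unstable plants, if the state matrix has no imaginary-axis eigenvalue or there is no process noise. By contrast, minimizers of the existing information-form and covariance-form surrogates can be exponentially suboptimal in the horizon. For fixed $n$, polynomially many outages suffice. We also show that no convex surrogate admits such two-sided bounds with a factor depending on $n$ and $\varepsilon$ alone.

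## I. Introduction

A sensor schedule decides how a limited measurement budget is spent across sensors and over time. When the sensors share no clock, their transmissions can be modeled as Poisson processes [1]. The decision variables are then the rates, and the estimator is the *continuous-discrete Kalman filter (CD-KF)*. Its error covariance is random, and the mean covariance satisfies no closed equation. As in discrete-time stochastic scheduling [2], designs therefore rely on deterministic surrogates.

The closest works are those of Al Ahdab et al. [3] and of Choe and Han [4]. The former derives a covariance-form surrogate that bounds the mean covariance from above. The latter studies a cheaper information-form surrogate, related to the convex relaxation in [5], and proves that it bounds the mean covariance from below. These results bracket the cost of a given schedule. They leave open whether minimizing a surrogate produces a schedule that is close to optimal for the stochastic problem.

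Other results do not settle this question. Stability criteria for intermittent observations [6]–[8] decide whether the mean covariance is bounded, without comparing its size with the optimum. Greedy guarantees [9] concern deterministic sensor selection, which in general has no polynomial-time constant-factor approximation unless P = NP [10]. High-probability bounds [11] exclude the rare events that can dominate the mean. Bounds for random-design ridge regression [12] compare an expected inverse with the inverse of the expectation, but lose a factor equal to one plus the prior signal-to-noise ratio. In filtering, that ratio grows with the initial covariance, and exponentially with the horizon if the plant is unstable.

In this paper, we show that one correction to the information form gives a global guarantee. First, we define an *outage surrogate*, which is log-convex and tightens the lower bound of [4]. Second, we prove a matching upper bound after an arbitrarily small increase of the rates. The factor lost depends only on that increase, the state dimension, and a process-noise ratio $\kappa$. The ratio $\kappa$ is independent of the prior, and is bounded in the horizon when there are no imaginary-axis modes. Third, we show that neither existing surrogate has such a guarantee, and that any convex surrogate must depend on the process noise in its error factor.

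Several ideas in the proofs are borrowed. Lower bounds from the event that no measurement arrives go back to [6]. The use of Helly's theorem to pass from one point to all points comes from scenario optimization [13]. Small-ball estimates are used to bound inverse moments in [14], and our one-measurement inequality (10) is of the type used in [12]. The new step is to separate the two endpoints of a state trajectory from the bridge between them. This reduces the rare events that matter to a $2n$-parameter family of outages.

Section II states the problem and Section III defines the surrogate. Section IV proves the bounds. Section V gives examples that delimit them, and Section VI concludes.

## II. Problem Setup

The state $x(t)\in\mathbb R^n$ satisfies
$$dx=Ax\,dt+\Sigma_w\,d\omega,\qquad Q\triangleq\Sigma_w\Sigma_w^\top\succeq0,$$
where $\omega$ is a standard Wiener process and $x(0)$ is Gaussian with covariance $P_0\succ0$. Sensor $j\in\{1,\dots,M\}$ reports at the points of a Poisson process with deterministic intensity $\lambda_j(t)$. A report at time $s$ equals $H_jx(s)$ plus Gaussian noise of covariance $R_j\succ0$. The initial state, the noises and the arrival processes are independent. We assume neither stability nor detectability.

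### A. Background: The CD-KF and Its Two Surrogates

Let $P^\lambda(t)$ be the CD-KF error covariance, and define
$$S_j\triangleq H_j^\top R_j^{-1}H_j,\qquad \psi(Y)\triangleq-YA-A^\top Y-YQY .$$
The information matrix $Y=(P^\lambda)^{-1}$ obeys $\dot Y=\psi(Y)$ between arrivals and increases by $S_j$ when sensor $j$ reports.

The *information-form surrogate* is $P^\lambda_{\rm info}=\hat Y^{-1}$, where
$$\dot{\hat Y}=\psi(\hat Y)+\sum_j\lambda_jS_j,\qquad \hat Y(0)=P_0^{-1}.\tag{1}$$
The *covariance-form surrogate* $P^\lambda_{\rm cov}$ solves
$$\dot P=AP+PA^\top+Q-\sum_j\lambda_jPH_j^\top(H_jPH_j^\top+R_j)^{-1}H_jP,\qquad P(0)=P_0.\tag{2}$$
By [4, Theorem 2], $P^\lambda_{\rm info}(t)\preceq\mathbb E P^\lambda(t)\preceq P^\lambda_{\rm cov}(t)$.

### B. Sensor Scheduling Problem

For $W_T\succeq0$ and bounded measurable $W(t)\succeq0$, let
$$J(P)\triangleq\int_0^T\operatorname{tr}\big(W(t)P(t)\big)\,dt+\operatorname{tr}\big(W_TP(T)\big),\qquad F(\lambda)\triangleq\mathbb E\,J(P^\lambda).$$
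As in [4], the admissible set $\mathcal U$ consists of the measurable open-loop schedules with $\lambda(t)\ge0$ and $C\lambda(t)\le b$ almost everywhere. Here $b>0$, and $C\ge0$ has no zero column. Hence $\lambda_j(t)\le\bar\lambda_j\triangleq\min_{i:C_{ij}>0}b_i/C_{ij}$. The benchmark is
$$F^\star\triangleq\inf_{\lambda\in\mathcal U}F(\lambda).$$

The plant and the sensors enter our error factor only through $n$ and
$$\kappa\triangleq\max_j\ \sup_{0\le s\le t\le T}\Big\|R_j^{-1/2}H_j\operatorname{Cov}\big(x(s)\mid x(0),x(t)\big)H_j^\top R_j^{-1/2}\Big\|.\tag{3}$$
This is the signal-to-noise ratio of one measurement when both endpoints of the trajectory are already known.

**Lemma 1 (Size of $\kappa$).** *The number $\kappa$ does not depend on $P_0$ or on the schedule, and it is zero if $Q=0$. For a fixed plant and fixed sensors, $\kappa=O(T^{2n-1})$ as $T\to\infty$. If $A$ has no imaginary-axis eigenvalue, $\kappa$ is bounded uniformly in $T$.*

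The proof, with an explicit bound, is in the Appendix.

## III. Outage Surrogate

### A. Information-Form Dynamics under Outages

Let $Z_t\triangleq\{1,\dots,M\}\times[0,t]$ be the set of sensor–time pairs. A schedule defines the measure $\nu_\lambda(\{j\}\times ds)=\lambda_j(s)\,ds$. Let $\bar\nu$ be the corresponding measure for the peak rates $\bar\lambda_j$.

An *outage* is a measurable set $O\subseteq Z_T$. With probability $e^{-\nu_\lambda(O\cap Z_t)}$, no arrival up to time $t$ falls in $O$. Removing $O$ from (1) gives
$$\dot Y_O(s)=\psi(Y_O(s))+\sum_j\mathbf 1\{(j,s)\notin O\}\,\lambda_j(s)S_j,\qquad Y_O(0)=P_0^{-1}.\tag{4}$$
The rates still enter additively, so (4) keeps the derivative structure that motivates [4].

Given a family $\mathcal O$ of outages with $\emptyset\in\mathcal O$, and a vector $w\in\mathbb R^n$, define
$$\ell_t(\lambda;w)\triangleq\sup_{O\in\mathcal O}\ e^{-\nu_\lambda(O\cap Z_t)}\;w^\top Y_O(t)^{-1}w.\tag{5}$$
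This is a supremum of functions continuous in $(t,w)$, so it is measurable. Let $w_i(t)$ and $w_{T,i}$ be the columns of $W(t)^{1/2}$ and $W_T^{1/2}$. The design problem is
$$\min_{\lambda\in\mathcal U}\ J_{\rm out}(\lambda),\qquad J_{\rm out}(\lambda)\triangleq\sum_{i=1}^n\Big[\int_0^T\ell_t(\lambda;w_i(t))\,dt+\ell_T(\lambda;w_{T,i})\Big].\tag{6}$$
The choice $\mathcal O=\{\emptyset\}$ recovers the problem solved in [4].

### B. A Finite Family of Outages

Let $\mathcal X$ be the space of functions $x(\cdot)$ on $[0,T]$ that solve
$$\dot x=Ax+Q\pi,\qquad\dot\pi=-A^\top\pi\tag{7}$$
for some $\pi(\cdot)$. It is parametrized linearly by $(x(0),\pi(0))\in\mathbb R^{2n}$. The outages we need are those that remove the measurements able to reveal a given member of $\mathcal X$.

**Definition 1.** A family $\mathcal O$ containing $\emptyset$ is *rich* if, for each $x\in\mathcal X$, some $O\in\mathcal O$ satisfies

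- (R1) $x(s)^\top S_jx(s)\le2n$ for all $(j,s)\notin O$;
- (R2) $\bar\nu\{(j,s)\in O:\ x(s)^\top S_jx(s)\le1\}\le1$.

The family of all outages is rich, as is the family of sets $\{(j,s):x(s)^\top S_jx(s)>1\}$ with $x\in\mathcal X$. A finite family also suffices.

**Proposition 1 (Polynomially Many Outages).** *Divide $[0,T]$ into $N$ equal closed intervals, where*
$$N\ge\max\Big\{2n,\ 2\big(12n^2+4\|A\|T\big)\,T\sum_j\bar\lambda_j\Big\}.$$
*There is a rich family of at most $(4eMN/n)^{2n}$ outages, each a union of cells $\{j\}\times I$ with $I$ a grid interval. The family does not depend on $P_0$, the weights, or the schedule.*

The proof is in the Appendix. The size bound does not involve $H_j$, $R_j$ or $Q$.

## IV. Theoretical Analysis

We first write the exact and surrogate variances as values of one function of a measure. Fix $t\in[0,T]$ and $w\ne0$.

Let $\mathcal H$ be the Hilbert space of pairs $h=(h_0,u)$, where $h_0\in\mathbb R^n$ and $u$ is a square-integrable noise input on $[0,t]$. Its norm is $\|h\|^2=|h_0|^2+\int_0^t|u|^2$. Let $x_h$ solve
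$$\dot x_h=Ax_h+\Sigma_wu,\qquad x_h(0)=P_0^{1/2}h_0 .$$
For $z=(j,s)\in Z_t$, put $B_zh\triangleq R_j^{-1/2}H_jx_h(s)$. For a finite measure $\eta$ on $Z_t$, define $V(\eta)\in(0,\infty)$ by
$$\frac1{V(\eta)}\triangleq\min\Big\{\|h\|^2+\int|B_zh|^2\,\eta(dz):\ w^\top x_h(t)=1\Big\}.\tag{8}$$
In this section, outages and measures are restricted to $Z_t$, and $O^c=Z_t\setminus O$.

### A. Convexity and the Lower Bound

The next lemma is the classical minimum-energy form of the Kalman filter.

**Lemma 2 (Energy Representation).** *If $\eta$ is the counting measure of the arrivals, then $V(\eta)=w^\top P^\lambda(t)w$. If $\eta=\nu_\lambda|_{O^c}$, then $V(\eta)=w^\top Y_O(t)^{-1}w$.*

*Proof.* Let $Y$ be the corresponding information matrix. The quantity $x_h^\top Yx_h$ starts at $|h_0|^2$. The measurement terms increase it by $\int|B_zh|^2d\eta$ in total, and the rest of its derivative is $|u|^2-|u-\Sigma_w^\top Yx_h|^2$. The objective in (8) therefore equals
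$$x_h(t)^\top Y(t)x_h(t)+\int_0^t|u-\Sigma_w^\top Yx_h|^2ds .$$
For any terminal state, the integral can be made zero by solving $\dot x=(A+QY)x$ backward. Finally, the minimum of $x^\top Y(t)x$ subject to $w^\top x=1$ is $1/(w^\top Y(t)^{-1}w)$. ∎

**Theorem 1 (Log-Convex Lower Bound).** *For every family $\mathcal O$ containing $\emptyset$, the function $J_{\rm out}$ is log-convex, hence convex, and attains its minimum on $\mathcal U$. For every $\lambda\in\mathcal U$,*
$$J(P^\lambda_{\rm info})\le J_{\rm out}(\lambda)\le F(\lambda)\le J(P^\lambda_{\rm cov}).$$

*Proof.* By (8), $1/V(\nu_\lambda|_{O^c})$ is a positive infimum of affine functions of $\lambda$. It is therefore concave, and its reciprocal is log-convex. The factor $e^{-\nu_\lambda(O)}$ is log-affine. Suprema, sums and integrals preserve log-convexity.

These affine functions are weak-\* continuous on $L^\infty$. With Fatou's lemma, this makes $J_{\rm out}$ lower semicontinuous on the weak-\* compact, metrizable set $\mathcal U$. Hence a minimizer exists.

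The first inequality follows from $\emptyset\in\mathcal O$, and the last is from [4]. For the middle one, let $\eta$ be Poisson with intensity $\nu=\nu_\lambda$. Its restrictions to $O$ and $O^c$ are independent, so
$$\mathbb EV(\eta)\ge e^{-\nu(O)}\,\mathbb EV(\eta|_{O^c})\ge\frac{e^{-\nu(O)}}{\mathbb E[1/V(\eta|_{O^c})]}\ge e^{-\nu(O)}V(\nu|_{O^c}).$$
The second step is Jensen's inequality. The third holds because the expected minimum in (8) is at most the minimum of the expectation. Take the supremum over $O$, then sum and integrate over the weights. ∎

### B. The Matching Upper Bound

The following is the main result.

**Theorem 2 (Converse Bound).** *Let $\mathcal O$ be rich, $\lambda\in\mathcal U$, $c\ge1$, and let $m\ge2n$ be an integer. Set*
$$\alpha\triangleq c\,\frac{m-2n+1}{m},\qquad\beta\triangleq14\,m\,(1+m\kappa).$$
*Then, for all $t\in[0,T]$, $w\neq0$ and $\sigma>0$,*
$$\mathbb P\big(w^\top P^{c\lambda}(t)w\ge\sigma\,\ell_t(\lambda;w)\big)\le\binom m{2n-1}\Big(\frac\beta\sigma\Big)^{\alpha}.$$
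*If $\alpha>1$, then*
$$F(c\lambda)\le\frac{\alpha}{\alpha-1}\binom m{2n-1}^{1/\alpha}\beta\;J_{\rm out}(\lambda).$$

The proof splits the arrivals into $m$ independent batches. We first bound the probability that one batch fails to reveal a fixed pair of endpoints. We then use Helly's theorem to treat all endpoints at once, at the price of $2n-1$ batches.

Write $\nu=\nu_\lambda$, $\ell=\ell_t(\lambda;w)$, $p=c/m$ and $k=1+m\kappa$. Decompose $\mathcal H$ into
$$\mathcal H_0\triangleq\{h:x_h(0)=x_h(t)=0\},\qquad\mathcal H_1\triangleq\mathcal H_0^\perp .$$
We use two facts about this decomposition.

First, $\mathcal H_1$ is the range of the adjoint of $h\mapsto(x_h(0),x_h(t))$. Thus $\dim\mathcal H_1\le2n$, and each $\xi\in\mathcal H_1$ has input $u(s)=\Sigma_w^\top e^{A^\top(t-s)}v$ for some $v\in\mathbb R^n$. Hence $x_\xi$ is the restriction to $[0,t]$ of a member of $\mathcal X$.

Second, the centered state $x(s)$ is the image of standard Gaussian white noise on $\mathcal H$ under the map $L_s:h\mapsto x_h(s)$. Conditioning on $x(0)$ and $x(t)$ fixes the $\mathcal H_1$ component of that noise. The conditional covariance in (3) is therefore $(L_s|_{\mathcal H_0})(L_s|_{\mathcal H_0})^*$, which gives
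$$|B_z\zeta|^2\le\kappa\|\zeta\|^2\qquad(\zeta\in\mathcal H_0).$$
By the triangle and Cauchy–Schwarz inequalities,
$$|B_zh|^2\le k\Big(|B_z(h+\zeta)|^2+\frac{\|\zeta\|^2}m\Big)\qquad(h\in\mathcal H,\ \zeta\in\mathcal H_0).\tag{9}$$

Let $\mathcal A\triangleq\{\xi\in\mathcal H_1:w^\top x_\xi(t)=1\}$, an affine space of dimension at most $2n-1$. For a finite counting measure $\eta$ and $\xi\in\mathcal H_1$, define the batch energy
$$g(\eta,\xi)\triangleq\min_{h\in\xi+\mathcal H_0}\Big\{\frac{\|h\|^2}m+\int|B_zh|^2\,\eta(dz)\Big\}.$$
It is nondecreasing in $\eta$ and is a positive definite quadratic form in $\xi$.

**Lemma 3 (One Batch, Fixed Endpoints).** *Under the hypotheses of Theorem 2, let $\eta$ be Poisson with intensity $p\nu$. For every $\xi\in\mathcal A$ and $\delta>0$,*
$$\mathbb P\big(g(\eta,\xi)\le\delta\big)\le(\beta\delta\ell)^p .$$

*Proof.* Write $g(\eta)=g(\eta,\xi)$, and let $\eta+z$ denote $\eta$ with an atom added at $z$.

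*(i) Choice of the outage.* Apply Definition 1 to $x_\xi/\sqrt{k\delta}$. Since $\nu\le\bar\nu$, we obtain $O\in\mathcal O$ such that $|B_z\xi|^2\le2nk\delta$ on $O^c$ and
$$\nu(O_1)\ge\nu(O)-1,\qquad O_1\triangleq\{z\in O:|B_z\xi|^2>k\delta\}.$$

*(ii) Arrivals in $O_1$.* Suppose $g(\eta)\le\delta$, with minimizer $h=\xi+\zeta$, $\zeta\in\mathcal H_0$. Orthogonality gives $\|\zeta\|^2\le\|h\|^2\le m\delta$. By (9), every atom $z$ of $\eta$ satisfies
$$|B_z\xi|^2\le k\big(|B_zh|^2+\|h\|^2/m\big)\le k\delta .$$
Thus any configuration with an atom in $O_1$ has $g>\delta$.

*(iii) Arrivals in $O^c$.* Continue to suppose $g(\eta)\le\delta$. Because $h$ is the minimizer, replacing it by $h+\zeta'$ with $\zeta'\in\mathcal H_0$ raises the objective by at least $\|\zeta'\|^2/m$. Hence (9) gives
$$g(\eta+z)\ge g(\eta)+\delta y_z,\qquad y_z\triangleq\frac{|B_zh|^2}{k\delta}.\tag{10}$$
For $z\in O^c$ we have $|B_zh|\le\sqrt{2nk\delta}+\sqrt{m\kappa\delta}$, so
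$$y_z\le(\sqrt{2n}+1)^2\le6n .$$
Moreover, $h$ is feasible in (8). By Lemma 2 and (5),
$$\|h\|^2+\int_{O^c}|B_zh|^2d\nu\ge\frac1{V(\nu|_{O^c})}\ge\frac{e^{-\nu(O)}}\ell .$$
With $X\triangleq e^{-\nu(O)}/(\delta\ell)$, this yields $\int_{O^c}y_z\,d\nu\ge(X-m)/k$. Using $1-e^{-py}\ge py/(1+py)$ and $y_z\le 6n$, we conclude that
$$\int_{O^c}(1-e^{-py_z})\,d\nu\ge\frac{X-m}D,\qquad D\triangleq k\Big(6n+\frac1p\Big).\tag{11}$$

*(iv) Raising the intensity.* Let $\varphi(\eta)\triangleq e^{-pg(\eta)/\delta}\,\mathbf 1\{g(\eta)\le\delta\}$. Adding an atom never increases $\varphi$. By (ii), an atom in $O_1$ makes it zero. By (10), an atom in $O^c$ multiplies it by at most $e^{-py_z}$. Therefore (11) gives
$$\int\big[\varphi(\eta+z)-\varphi(\eta)\big]\nu(dz)\le-\Big[\nu(O)-1+\frac{X-m}D\Big]\varphi(\eta).\tag{12}$$
This also holds when $g(\eta)>\delta$, since both sides then vanish. The bracket on the right does not depend on $\eta$.

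Let $\eta_r$ be Poisson with intensity $r\nu$, and put
$$f(r)\triangleq\mathbb E\varphi(\eta_r)=e^{-r\nu(Z_t)}\sum_{i\ge0}\frac{r^i}{i!}\int\varphi(z_1+\dots+z_i)\,d\nu^{\otimes i}.$$
Termwise differentiation shows that $f'(r)$ is the expectation of the left side of (12) at $\eta_r$. Since $f(0)\le1$, it follows that
$$\mathbb P(g(\eta)\le\delta)\le e^pf(p)\le e^{-p(\nu(O)-1)}\,e^{p(1-(X-m)/D)} .$$
Step (ii) alone bounds the same probability by $e^{-p(\nu(O)-1)}$.

To combine the two bounds, note that
$$\min\{1,e^{1-(X-m)/D}\}\le\frac{D+m}X .$$
This is clear if $X\le D+m$. If $X=D+m+y$ with $y>0$, it follows from $e^{-y/D}\le D/(D+y)\le(D+m)/X$. Hence
$$\mathbb P(g(\eta)\le\delta)\le\Big[e^{1-\nu(O)}\frac{D+m}X\Big]^p=\big[e(D+m)\,\delta\ell\big]^p .$$
Finally, $6n\le3m$ and $1/p\le m$, so $e(D+m)\le5emk\le\beta$. ∎

*Proof of Theorem 2.* Write the arrivals under $c\lambda$ as $\eta=\eta^1+\dots+\eta^m$, where the batches are independent Poisson processes of intensity $p\nu$. Fix $\delta>0$ and consider the compact convex sets
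$$K_i\triangleq\{\xi\in\mathcal A:g(\eta^i,\xi)\le\delta\},\qquad i=1,\dots,m .$$
For $I\subseteq\{1,\dots,m\}$ with $\bigcap_{i\in I}K_i\neq\emptyset$, let $\xi_I$ be the unique point of least norm in that intersection. It is a measurable function of the batches indexed by $I$.

Suppose $V(\eta)\ge1/\delta$. The minimizer $h$ in (8) then satisfies
$$\sum_{i=1}^m\Big[\frac{\|h\|^2}m+\int|B_zh|^2d\eta^i\Big]\le\delta ,$$
so its $\mathcal H_1$ component lies in every $K_i$. Let $\xi^*$ be the point of least norm in $\bigcap_{i=1}^mK_i$.

The convex sets $K_1,\dots,K_m$ and $\{\xi\in\mathcal A:\|\xi\|<\|\xi^*\|\}$ have empty intersection. By Helly's theorem in dimension at most $2n-1$, some subfamily of at most $2n$ of them has empty intersection. This subfamily must include the last set, because the $K_i$ share $\xi^*$. After adding indices if necessary, we obtain $I$ with $|I|=2n-1$ and $\xi_I=\xi^*$. In particular, $\xi_I\in K_i$ for all $i\notin I$.

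Now fix $I$ and condition on its batches. The remaining $m-2n+1$ batches are independent of $\xi_I$ and of each other, so Lemma 3 applies to each. A union bound over $I$ gives
$$\mathbb P\big(V(\eta)\ge1/\delta\big)\le\binom m{2n-1}(\beta\delta\ell)^{p(m-2n+1)} .$$
Taking $\delta=1/(\sigma\ell)$ and using Lemma 2 proves the tail bound.

For $\alpha>1$, integrate the tail using $\int_0^\infty\min\{1,(a/\sigma)^\alpha\}\,d\sigma=a\alpha/(\alpha-1)$. Summing and integrating over the weights gives the bound on $F(c\lambda)$. ∎

### C. Objective Bounds and Global Performance

Together, Theorems 1 and 2 compare the convex problem (6) with the stochastic problem.

**Corollary 1 (Global Guarantee).** *Let $\mathcal O$ be rich, $\lambda\in\mathcal U$ and $0<\varepsilon\le1$. Let $N_\lambda=\nu_\lambda(Z_T)$ be the expected number of measurements. Then*
$$F\big((1+\varepsilon)\lambda\big)\le(20/\varepsilon)^{2n+3}(1+\kappa)\,J_{\rm out}(\lambda),\tag{13}$$
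$$F(4n\lambda)\le336\,n\,(1+4n\kappa)\,J_{\rm out}(\lambda),\tag{14}$$
$$F(\lambda)\le6\,\big(20(1+N_\lambda)\big)^{2n+3}(1+\kappa)\,J_{\rm out}(\lambda).\tag{15}$$
*If $\lambda$ solves (6), then $J_{\rm out}(\lambda)\le F^\star$, so all three bounds hold with $F^\star$ in place of $J_{\rm out}(\lambda)$.*

*Proof.* For (13), take $c=1+\varepsilon$ and $m=\lceil8n/\varepsilon\rceil\le9n/\varepsilon$. Then $\alpha\ge(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/2$, and
$$\frac\alpha{\alpha-1}\le\frac3\varepsilon,\qquad\binom m{2n-1}\le\Big(\frac{em}{2n}\Big)^{2n}\le\Big(\frac{13}\varepsilon\Big)^{2n},\qquad\beta\le\frac{1134\,n^2(1+\kappa)}{\varepsilon^2}.$$
The claim follows from $3402\,n^2\,13^{2n}\le20^{2n+3}$.

For (14), take $c=m=4n$, so that $\alpha=2n+1$. The three factors in Theorem 2 are at most $3/2$, $4$ and $56n(1+4n\kappa)$.

For (15), apply (13) to $\lambda/(1+\varepsilon)\in\mathcal U$ with $\varepsilon=1/(1+N_\lambda)$. By (5) and (8),
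$$J_{\rm out}\big(\lambda/(1+\varepsilon)\big)\le(1+\varepsilon)e^{\varepsilon N_\lambda}J_{\rm out}(\lambda)\le6J_{\rm out}(\lambda).$$
The last statement follows from $J_{\rm out}\le F$ on $\mathcal U$. ∎

The schedules in (13) and (14) use the budgets $(1+\varepsilon)b$ and $4nb$, while $F^\star$ refers to the budget $b$. By Lemma 1, both factors are bounded uniformly in $P_0$ and $T$ if $A$ has no imaginary-axis eigenvalue or if $Q=0$.

Bound (15) needs no extra budget. For any fixed plant, sensors and budget, it gives an admissible schedule whose approximation ratio is polynomial in $T$, uniformly in $P_0$ and the weights.

## V. Examples

All examples use a terminal cost, so $W(t)\equiv0$.

### A. The Existing Surrogates Can Fail Exponentially

**Proposition 2.** *Fix $c\ge1$. For each of the surrogates (1) and (2), there is an instance with $Q=0$, $P_0=W_T=I$, and all eigenvalues of $A$ equal to $1/2$, with the following property. The optimum $F^\star$ is bounded in $T$, while every minimizer $\lambda$ of that surrogate satisfies $F(c\lambda)\ge e^{T/2}$ for all large $T$.*

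In these instances $\kappa=0$, so (13) gives a cost bounded in $T$.

*Proof. (i) Information form.* Take $n=1$, $A=1/2$, $H_1=H_2=1$, $R_1=1$, $R_2=1/(8c)$, and the constraint $\lambda_1+4c\lambda_2\le2$. Then
$$\hat Y(T)=e^{-T}+\int_0^Te^{s-T}(\lambda_1+8c\lambda_2)\,ds,$$
which is maximized only by $\lambda=(0,1/(2c))$. Under $c\lambda$ there is no arrival with probability $e^{-T/2}$, and in that case $P(T)=e^T$. Thus $F(c\lambda)\ge e^{T/2}$.

Under the schedule $(2,0)$ we have $P(T)\le e^\tau$, where $\tau$ is the time since the last arrival, or $T$ if there is none. Since $\tau$ is stochastically dominated by an exponential variable of rate 2, $F^\star\le2$.

*(ii) Covariance form.* Choose $d$ so that $\rho\triangleq3/(d+1)$ satisfies $c\rho<1/2$. Let $A$ consist of two upper triangular Jordan blocks with eigenvalue $1/2$, of sizes $d_1=d$ and $d_2=1$. Sensor $j$ reads the first coordinate of block $j$ with $R_j=1$. The constraint is $\lambda_1+\lambda_2\le3$. All covariances are block diagonal.

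We first bound the surrogate at the admissible schedule $\lambda_j\equiv d_j\rho$. Fix $0<\rho'<\rho$. In block $j$, let $A'$ be the Jordan block with eigenvalue $\rho'/2$. By observability, there is $\Pi\succ0$ with $\Pi^{-1}A'+A'^\top\Pi^{-1}=e_1e_1^\top$. Hence
$$A'\Pi+\Pi A'^\top=\Pi e_1e_1^\top\Pi,\qquad e_1^\top\Pi e_1=d_j\rho' .$$
At $\tilde P=\sigma\Pi$ with $\sigma=\sigma_0e^{(1-\rho')t}$, the right side of (2) equals
$$\dot{\tilde P}+\sigma\Big(1-\frac{d_j\rho}{d_j\rho'+1/\sigma}\Big)\Pi e_1e_1^\top\Pi .$$
For large $\sigma_0$, the last term is negative semidefinite and $\tilde P(0)\succeq I$. Let $G=I-Ke_1^\top$, where $K$ is the Kalman gain at $\tilde P$. Since the Kalman gain minimizes the updated covariance, the difference $E=\tilde P-P_{\rm cov}$ in this block satisfies
$$\dot E\succeq AE+EA^\top+\lambda_j(GEG^\top-E).$$
This inequality preserves $E\succeq0$. As $\rho'<\rho$ was arbitrary, the optimal surrogate cost is at most $e^{(1-\rho+o(1))T}$.

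For any schedule, the first block $P_1$ of (2) satisfies $\frac d{dt}\log\det P_1\ge d-\lambda_1$. Thus $\operatorname{tr}P_1(T)\ge\exp(T-d^{-1}\int\lambda_1)$. A minimizer must therefore have $\int\lambda_1\ge(d\rho-o(1))T$, and hence $\int\lambda_2\le(\rho+o(1))T$. The event that sensor 2 never reports gives, for large $T$,
$$F(c\lambda)\ge\exp\Big(T-c\int_0^T\lambda_2\Big)\ge e^{T/2}.$$

It remains to bound $F^\star$. Take $\lambda\equiv(5/4,5/4)$ and the family of all outages. Consider one block, and an outage that removes total time $a$ from its sensor.

If $a+1\le T$, the retained ages in $[0,a+1]$ form a set $\mathcal T$ of measure at least one. In this block,
$$x^\top Y_O(T)x\ge e^{-a-1}\int_{\mathcal T}q_x(r)^2\,dr,\qquad q_x(r)=\sum_i\frac{(-r)^{i-1}x_i}{(i-1)!}.$$
By Markov's inequality, $q_x^2\le2\int_{\mathcal T}q_x^2$ on a subset of $\mathcal T$ of measure at least $1/2$. By the Remez inequality, the maximum of $|q_x|$ on $[0,a+1]$ is at most $(8(a+1))^{d-1}$ times its supremum on that subset. Hence this block of $Y_O(T)^{-1}$ has norm at most $C_d(a+1)^{2d}e^a$, with $C_d$ depending only on $d$. If $a+1>T$, the prior alone gives a bound of the same form.

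The outage has probability at most $e^{-5a/4}$, so $J_{\rm out}(\lambda)$ is bounded in $T$. By (13) with $\varepsilon=1/5$, the admissible schedule $(3/2,3/2)$ has bounded true cost. ∎

### B. Dependence on Process Noise and Dimension

The next result shows that the factor $1+\kappa$ cannot be dropped by choosing a different convex surrogate.

**Proposition 3.** *For all $c,K\ge1$, there is an instance with $n=M=2$ and $A=0$ on which no convex function $G$ satisfies $F(c\lambda)/K\le G(\lambda)\le F(\lambda)$ for all $\lambda\in\mathcal U$.*

*Proof.* Take $T=1$, $P_0=I$, $Q=\operatorname{diag}(0,1)$, $W_T=e_1e_1^\top$, $H_1=(0,1)$, $H_2=(\gamma,1)$ and $R_1=R_2=r$. Fix $a$ with $2e^{-a}\le1/(4K)$, and let $\lambda^0\equiv(a,a)$.

The values of $x_2$ at distinct times have a nonsingular covariance. Even with noiseless measurements, the posterior variance of $x_1$ therefore tends almost surely to 1 as $\gamma\to0$. By bounded convergence, we can fix $\gamma\in(0,1]$ such that $F(c\lambda^0)\ge3/4$ for every $r>0$.

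Divide $[0,1]$ into $L$ equal intervals and impose the constraints $\lambda_j\le La$. Let $\lambda^i$ equal $(La,La)$ on the $i$th interval and zero elsewhere. Then $\lambda^0$ is the average of $\lambda^1,\dots,\lambda^L$.

Under $\lambda^i$, both sensors report with probability at least $1-2e^{-a}$. In that case, the difference of one reading from each sensor, divided by $\gamma$, estimates $x_1$ with error variance at most $(1/L+2r)/\gamma^2$. For large $L$ and small $r$ we obtain $F(\lambda^i)\le1/(2K)$ for every $i\ge1$. Convexity would give $3/(4K)\le G(\lambda^0)\le1/(2K)$, a contradiction. ∎

Rescaling time and the state turns this instance into one with $R_j=1$, $T=1/r$, $P_0=I/r$, and the same $Q$ and $H_j$. For plants with imaginary-axis modes, a convex surrogate therefore cannot in general have a factor that is uniform over horizons, priors and sensors of bounded gain.

For the outage surrogate, the form $\varepsilon^{-\Theta(n)}$ in (13) is also necessary.

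**Proposition 4.** *For $n\ge2$ and $0<\varepsilon\le1$, there are an instance with $\kappa=0$ and a schedule $\lambda\in\mathcal U$ such that, for every family $\mathcal O$,*
$$F\big((1+\varepsilon)\lambda\big)\ge\frac{\varepsilon^{1-n}}{e\,n^{3/2}}\,J_{\rm out}(\lambda).$$

*Proof.* Take $A=Q=0$, $P_0=W_T=I$ and $T=1$. Use $M$ scalar sensors with $R_j=r$, any $n$ of whose rows are linearly independent. Let $\lambda_j\equiv\bar\lambda_j=a/M$ with $a=(n-1)/\varepsilon$.

If an outage leaves $n$ sensors active for time at least $1/M$ each, then $Y_O(1)^{-1}\to0$ as $r\to0$, uniformly over such outages. Every other outage has $\nu_\lambda(O)\ge a(1-n/M)$. Since $Y_O(1)^{-1}\preceq I$, for small $r$ we have
$$J_{\rm out}(\lambda)\le n\,e^{-a(1-n/M)} .$$
With exactly $n-1$ arrivals, $\operatorname{tr}P(1)\ge1$. Hence
$$F((1+\varepsilon)\lambda)\ge e^{-(1+\varepsilon)a}\frac{a^{n-1}}{(n-1)!}\ge\frac{e^{-a}\,\varepsilon^{1-n}}{e\sqrt{n-1}},$$
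where we used $i!\le e\sqrt i\,(i/e)^i$. Taking $M$ large, and then $r$ small, proves the claim. ∎

## VI. Conclusion

Adding probability-weighted outages to the information form gives a log-convex surrogate that controls the true Poisson scheduling cost from both sides. With a $1+\varepsilon$ increase in rates, its minimizer is within a factor of the global open-loop optimum that depends only on $n$, $\varepsilon$ and $\kappa$. This factor is uniform in the prior, and also in the horizon when $A$ has no imaginary-axis eigenvalue or $Q=0$.

The constants are worst-case and large, and the bound on the number of outages is exponential in $n$. The guarantees concern the continuous-time convex program. We have not analyzed transcription error or solver running time. Generating outages only as a solver needs them is a natural next step.

## Appendix

*Proof of Lemma 1.* Given $x(0)$, the covariance of the trajectory depends only on $A$ and $Q$. This proves the first statement. Let $\Pi_+$ be the spectral projector of $A$ for the eigenvalues with positive real part, and let $\Pi_-=I-\Pi_+$. Variation of constants gives
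$$x(s)-e^{As}\Pi_-x(0)-e^{A(s-t)}\Pi_+x(t)=\int_0^se^{A(s-r)}\Pi_-\Sigma_w\,d\omega(r)-\int_s^te^{A(s-r)}\Pi_+\Sigma_w\,d\omega(r).$$
The two integrals are independent, and the conditional mean minimizes the error covariance. Hence $\operatorname{Cov}(x(s)\mid x(0),x(t))\preceq\Gamma_T$, where
$$\Gamma_T\triangleq\int_0^T\Big(e^{Ar}\Pi_-Q\Pi_-^\top e^{A^\top r}+e^{-Ar}\Pi_+Q\Pi_+^\top e^{-A^\top r}\Big)dr .$$
Thus $\kappa\le\max_j\|R_j^{-1/2}H_j\Gamma_TH_j^\top R_j^{-1/2}\|$. The integrand is $O((1+r)^{2n-2})$, and it decays exponentially if $A$ has no imaginary-axis eigenvalue. ∎

*Proof of Proposition 1.* We use two published bounds.

- *Zeros* [15]. A nonzero function $\sum_iP_i(s)e^{\mu_is}$, with polynomials $P_i$, $\sum_i(1+\deg P_i)\le D$ and $|\mu_i|\le\Delta$, has at most $3(D-1)+4R\Delta$ zeros in a disc of radius $R$.
- *Signs* [16]. If $L\ge d$, then $L$ real polynomials of degree at most two in $d$ variables realize at most $(8eL/d)^d$ sign vectors in $\{-1,1\}^L$.

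For each cell $\{j\}\times I$, the map $x\mapsto\max_{s\in I}|R_j^{-1/2}H_jx(s)|$ is a seminorm on $\mathcal X$. John's ellipsoid theorem, applied modulo its kernel, gives a quadratic form $q_{j,I}$ with
$$q_{j,I}(x)\le\max_{s\in I}x(s)^\top S_jx(s)\le2n\,q_{j,I}(x).$$
Let $O_x$ be the union of the cells with $q_{j,I}(x)>1$, and let $\mathcal O=\{O_x:x\in\mathcal X\}$. Then $O_0=\emptyset$, and $O_x$ satisfies (R1).

For (R2), put $f_j(s)=x(s)^\top S_jx(s)-1$. Each selected cell contains a point where $f_j>0$. If it also contains a point where $f_j\le0$, then it contains a zero of $f_j$, and $f_j\not\equiv0$.

The pairwise products of the coordinates of a solution of (7) satisfy a linear system of dimension $4n^2$, whose eigenvalues have modulus at most $2\|A\|$. The zero bound therefore applies to $f_j$ with $D=4n^2+1$, $\Delta=2\|A\|$ and $R=T/2$. It gives at most $12n^2+4\|A\|T$ zeros in $[0,T]$. Each zero lies in at most two grid intervals, so the measure in (R2) is at most
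$$2\big(12n^2+4\|A\|T\big)\frac TN\sum_j\bar\lambda_j\le1 .$$

To count the outages, choose one representative $x$ for each of the finitely many sets $O_x$. For small $\theta>0$, the $MN$ polynomials $q_{j,I}-1-\theta$ are nonzero at every representative, and their signs determine $O_x$. The sign bound with $L=MN$ and $d=2n$ gives $|\mathcal O|\le(4eMN/n)^{2n}$. ∎
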